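# A short proof of unconditional energy stability for the Convex Splitting Runge–Kutta scheme, with methods of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Lee and Lee proved that a Convex Splitting Runge–Kutta scheme never increases the energy of a gradient flow, for any time step size, when its row difference matrix is positive definite. We derive their theorem from one fact: a convex function of one variable with nonnegative slope at 0 is at least as large at 1 as at 0. The proof needs no lemma and no estimate for individual stages. It assumes only a splitting into differentiable convex functions and a positive semidefinite matrix. We also prove the existence of high order methods of this kind by a short induction, in place of solving order conditions and computing eigenvalues. The induction gives uniquely solvable, unconditionally energy stable methods of every classical order for smooth splittings in finite dimensions. These methods have far too many stages for practical use.

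*Keywords:* Gradient flow; Convex splitting; Energy stability; Runge–Kutta method; Cahn–Hilliard equation

## 1. Introduction

Many models of phase transition, including the Allen–Cahn and Cahn–Hilliard equations, describe the steepest descent of a free energy. After discretization in space they take the form

$$
\frac{\partial\phi}{\partial t}=-\operatorname{grad}F(\phi),\qquad \phi(t)\in\mathbb R^N, \tag{1}
$$

where the gradient refers to a chosen inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$. Every solution satisfies $\frac{d}{dt}F(\phi)=-\|\operatorname{grad}F(\phi)\|^2\le0$. We call a one-step method *unconditionally energy stable* if $F(\phi^{n+1})\le F(\phi^n)$ for every $\phi^n$ and every step size $\Delta t>0$.

The convex splitting (CS) method of Elliott and Stuart [1] and Eyre [2] has this property. It writes $F=F_c-F_e$ with $F_c$ and $F_e$ convex, and sets

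$$
\phi^{n+1}-\phi^n=-\Delta t\left(\operatorname{grad}F_c(\phi^{n+1})-\operatorname{grad}F_e(\phi^n)\right). \tag{2}
$$

This method is first order accurate. Shin, Lee and Lee [3] extended it to a multi-stage family, called CSRK-R. Their main theorem states that positive definiteness of a certain coefficient matrix implies unconditional energy stability. They also showed that this condition is compatible with orders two and three. Their third order example has six stages and fractions with denominators of up to ten digits, and its definiteness is checked by numerical eigenvalues.

The stability proof in [3] first establishes a convex splitting inequality, with reference to [4], then applies it at every stage and adds the results. The later proofs known to us for related Runge–Kutta (RK) schemes, such as [5,6], also proceed stage by stage. Other constructions that dissipate the original energy include the variational extrapolation schemes of orders two and three in [7,8], and the diagonally implicit schemes of orders two to four in [9]. Arbitrary order is available for implicit RK methods under a step size restriction [10], and for implicit schemes built on discrete variational derivatives [11]. We have not found a proof that CSRK-R methods satisfying the positive definite condition exist in every order.

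The aim of this paper is to simplify both the stability theorem of [3] and the accompanying existence result. Section 2 recalls the scheme. Section 3 proves the stability theorem in full, using one convex function of one variable. Section 4 constructs methods of every classical order, at the cost of very many stages. Section 5 applies the results to a spatially discrete Cahn–Hilliard equation, and Section 6 concludes.

## 2. The CSRK-R methods in increment form

The definitions in this section come from [3]. For a system $\partial\phi/\partial t=f(\phi)+g(\phi)$ and a real $s\times s$ matrix $\mathbf R=(r_{ij})$, one step is given by $\phi_0=\phi^n$,

$$
\phi_i=\phi_0+\Delta t\sum_{j=1}^s r_{ij}k_j,\qquad k_j=f(\phi_j)+g(\phi_{j-1}),\qquad i,j=1,\dots,s, \tag{3}
$$

and $\phi^{n+1}=\phi_s$. The CSRK-R method for (1) is the case $f=-\operatorname{grad}F_c$, $g=\operatorname{grad}F_e$. For $\mathbf R=(1)$ it is (2).

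The *row difference matrix* $\widetilde{\mathbf R}$ has entries $\tilde r_{ij}=r_{ij}-r_{i-1,j}$, where $r_{0j}=0$. Subtracting consecutive equations turns (3) into the equivalent system

$$
d_i:=\phi_i-\phi_{i-1}=\Delta t\sum_{j=1}^s\tilde r_{ij}k_j,\qquad i=1,\dots,s. \tag{4}
$$

Any matrix may be prescribed as $\widetilde{\mathbf R}$, since partial sums of its rows recover $\mathbf R$. One of the two matrices is lower triangular exactly when the other is.

**Condition 1** (Positive definite condition). *The matrix $\widetilde{\mathbf R}$, which need not be symmetric, satisfies $\xi^T\widetilde{\mathbf R}\xi>0$ for all nonzero $\xi\in\mathbb R^s$.*

## 3. Unconditional energy stability of CSRK-R

The following statement contains Theorem 2 of [3]. The matrix may be full, and it need only be semidefinite.

**Theorem 1** (Unconditional energy stability). *Let $F=F_c-F_e$ with $F_c$ and $F_e$ convex and differentiable, and let $\xi^T\widetilde{\mathbf R}\xi\ge0$ for all $\xi\in\mathbb R^s$. Then, for every $\Delta t>0$, every solution of the CSRK-R equations satisfies $F(\phi^{n+1})\le F(\phi^n)$.*

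**Proof.** Slide the arguments of $F_c$ one stage backward and those of $F_e$ one stage forward:

$$
h(\theta)=\sum_{i=1}^s\Big(F_c(\phi_i-\theta d_i)+F_e(\phi_{i-1}+\theta d_i)\Big).
$$

This function is convex, and by (4),

$$
h'(0)=\sum_{i}\langle k_i,d_i\rangle=\Delta t\sum_{i,j}\tilde r_{ij}\langle k_i,k_j\rangle\ge0,
$$

because in orthonormal coordinates the double sum is a sum of terms $\xi^T\widetilde{\mathbf R}\xi$. Hence

$$
0\le h(1)-h(0)=\sum_{i}\big(F(\phi_{i-1})-F(\phi_i)\big)=F(\phi^n)-F(\phi^{n+1}).\qquad\square
$$

**Remark 1.** The proof in [3] is already short, and ours rests on the same two facts, convexity and the sign of the quadratic form. The saving comes from adding $F_c$ and $F_e$ along opposite paths, so that all terms are convex together. The splitting lemma, the estimate at each stage and the summation of inequalities are then replaced by a single comparison of $h(1)$ with $h(0)$.

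**Remark 2.** Nothing quantitative is lost: $h(1)-h(0)\ge h'(0)$ is exactly the dissipation bound (26) of [3]. The proof also holds in any real Hilbert space, with coordinates taken in the span of $k_1,\dots,k_s$.

## 4. Construction of unconditionally energy stable CSRK-R methods

We call $\widetilde{\mathbf R}$ *admissible* if it is lower triangular, has rational entries and satisfies Condition 1. The stages can then be computed one at a time. For completeness we include the solvability argument of [3, Theorem 3].

**Theorem 2** (Unique solvability). *If $\widetilde{\mathbf R}$ is admissible and $F_c,F_e$ are convex and differentiable on $\mathbb R^N$, then the CSRK-R equations have exactly one solution for every $\Delta t>0$.*

**Proof.** Condition 1 gives $\tilde r_{ii}>0$. Stage $i$ has the form $\phi_i+\Delta t\,\tilde r_{ii}\operatorname{grad}F_c(\phi_i)=b_i$, where $b_i$ is determined by earlier stages. Its solutions are the critical points of $\frac12\|\phi-b_i\|^2+\Delta t\,\tilde r_{ii}F_c(\phi)$. This function is strictly convex and coercive, so it has exactly one critical point. $\square$

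We now turn to accuracy. Let $f,g:\mathbb R^N\to\mathbb R^N$ be $C^\infty$, and let $U_\tau$ be the exact flow of $f+g$. For small step size $\tau$, the implicit function theorem gives a unique solution of (4) near the starting value $y$. This solution depends smoothly on $(\tau,y)$, and we denote its last stage by $\Psi_\tau(y)$.

The method has *(classical) order $p$* if $\Psi_\tau(y)=U_\tau(y)+O(\tau^{p+1})$ for all $N$, $f$, $g$ and $y$. Taylor's theorem then provides a smooth function $E$ with

$$
\Psi_\tau(y)=U_\tau(y)+\tau^{p+1}E(y)+O(\tau^{p+2}), \tag{5}
$$

locally uniformly in $y$.

To raise the order, we measure the leading error by a finite difference and subtract it. This idea is classical, and underlies Richardson extrapolation and deferred correction; see [12]. The difficulty is to retain Condition 1. We do so by spreading the correction over a long run of small steps, in the spirit of control with vanishing energy [13].

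**Theorem 3** (Methods of every order). *For every $p\ge1$ there is an admissible matrix $\widetilde{\mathbf R}$ whose method has order $p$. By Theorems 1 and 2, the resulting CSRK-R method is uniquely solvable and unconditionally energy stable for every differentiable convex splitting on $\mathbb R^N$.*

**Proof.** For $p=1$ take $\widetilde{\mathbf R}=(1)$. Suppose that an admissible $s\times s$ matrix $M$ gives a method $\Psi$ of order $p$. We construct one of order $p+1$.

Put $u(t)=U_t(\phi^n)$ and $e=\tau^{p+1}E(\phi^n)$, and write $\simeq$ for equality up to $O(\tau^{p+2})$. For fixed numbers $t$, $a$ and $\eta>0$,

$$
y\simeq u(t\tau)+ae\quad\Longrightarrow\quad\Psi_{\eta\tau}(y)\simeq u\big((t+\eta)\tau\big)+(a+\eta^{p+1})e. \tag{6}
$$

This follows from (5), since $E(y)=E(\phi^n)+O(\tau)$ and the Jacobian of $U_{\eta\tau}$ is $I+O(\tau)$.

*Measuring the error.* From $y_0=\phi^n$, take $p+1$ steps of size $\tau$ and then two steps of size $\tau/2$. Let $y_m$ be the value reached at time $m\tau$. By (6),

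$$
y_m\simeq u(m\tau)+me\quad(0\le m\le p+1),\qquad y_{p+2}\simeq u\big((p+2)\tau\big)+(p+1+2^{-p})e.
$$

The forward difference of order $p+2$ in $m$ sends $u(m\tau)$ to $O(\tau^{p+2})$ and annihilates $me$. Only the discrepancy $(2^{-p}-1)e$ in the last value remains, so

$$
z:=\frac1{2^{-p}-1}\sum_{m=0}^{p+2}(-1)^{p-m}\binom{p+2}{m}y_m\simeq e.
$$

The coefficients in this sum add to zero, so $z$ is a combination of stage increments. By (4), $z=\tau\sum_jw_jk_j$, where $j$ runs over the $(p+3)s$ stages computed so far. The rational vector $w$ depends only on $M$ and $p$.

*Removing the error.* Let $q$ be a positive integer, to be chosen below independently of $\tau$, $f$ and $g$. Put

$$
\sigma=p+1+2^{-p}+q^{1-p},\qquad\text{so that } 0<\sigma<p+3.
$$

Continue from $y_{p+2}$ with $q^2$ steps of size $\tau/q$. In each of them, add $-\sigma z/q^2$ to the right-hand side of the last stage equation.

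Because $M$ is lower triangular, this addition leaves the earlier stages of that step unchanged. It moves the last stage by $-\sigma z/q^2+O(\tau\|z\|)\simeq-\sigma e/q^2$, since the implicit term carries a factor $\tau$. By (6), the final coefficient of $e$ is

$$
p+1+2^{-p}+q^2\left(q^{-p-1}-\sigma q^{-2}\right)=0.
$$

The final value is therefore $u(\Delta t)+O(\Delta t^{p+2})$, where $\Delta t=(p+2+q)\tau$.

*Checking admissibility.* Number all the stages consecutively. Each step starts at the last stage of the preceding one, so the whole computation has the form (4), with

$$
\widetilde{\mathbf R}=\frac1{p+2+q}\begin{pmatrix}A&0\\-\sigma q^{-2}\,vw^T&q^{-1}B\end{pmatrix}.
$$

Here $A=\operatorname{diag}(M,\dots,M,\frac12M,\frac12M)$ has $p+3$ blocks, and $B=\operatorname{diag}(M,\dots,M)$ has $q^2$ blocks. The vector $v$ has a one in the last position of each block of $B$ and zeros elsewhere, so its Euclidean norm is $|v|=q$. The matrix $\widetilde{\mathbf R}$ is rational and lower triangular.

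Choose $\lambda>0$ with $\xi^TM\xi\ge\lambda|\xi|^2$ for all $\xi$. By the Cauchy–Schwarz inequality, the quadratic form of the block matrix at $(\xi,\zeta)$ is at least

$$
\frac\lambda2|\xi|^2-\frac{(p+3)|w|}{q}\,|\xi|\,|\zeta|+\frac\lambda q|\zeta|^2 .
$$

As a form in $(|\xi|,|\zeta|)$, this has negative discriminant once $q>(p+3)^2|w|^2/(2\lambda^2)$. Any such $q$ gives Condition 1 and completes the induction. $\square$

**Remark 3.** Theorem 3 is an existence result. Each induction step multiplies the number of stages by $p+3+q^2$. Starting from (2), we have $\lambda=1$ and $w=(-2,4,-1,-1)^T$, so the bound above asks for $q\ge177$ already at second order. The diagonal entries are also not all equal. The three-stage and six-stage methods of [3] remain the ones to use in computation, and we do not settle the question raised there of third order with fewer than six stages.

## 5. Example with the Cahn–Hilliard equation

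Let $L$ be a discrete Laplacian, that is, a symmetric negative semidefinite matrix whose kernel consists of the constant vectors. Consider

$$
\frac{\partial\phi}{\partial t}=L\left(\phi^3-\epsilon^2L\phi-\phi\right),
$$

with powers taken componentwise. Fix the mean of $\phi$, and give the space of mean-zero vectors the inner product $\langle a,b\rangle=a^T(-L)^{-1}b$. The equation is then (1) for the mean-zero part of $\phi$, with the convex splitting

$$
F_c(\phi)=\frac14\sum_{l}\big(\phi(l)^4+1\big)-\frac{\epsilon^2}2\phi^TL\phi,\qquad F_e(\phi)=\frac12\sum_l\phi(l)^2,
$$

where $l$ runs over the grid points. For admissible $\widetilde{\mathbf R}$, the scheme reads

$$
\phi_i-\phi_{i-1}=\Delta t\sum_{j=1}^i\tilde r_{ij}\,L\left(\phi_j^3-\epsilon^2L\phi_j-\phi_{j-1}\right).
$$

It preserves the mean. By Theorems 1 and 2, it is uniquely solvable and never increases $F$, for every $\Delta t>0$. By Theorem 3, it can have any prescribed order in time on a fixed grid. We make no claim that the error constants are uniform in the grid size.

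## 6. Conclusions

The energy lost in one CSRK-R step is the increase of a single convex function over $[0,1]$. The positive definite condition makes the initial slope of that function nonnegative, which proves the stability theorem of [3]. An induction shows that the condition is compatible with every classical order, without solving order conditions or computing eigenvalues. Finding such methods of order four and higher with a moderate number of stages is left for future work.
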